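# THE NUMBER OF CYCLES NEEDED FOR EXACT DECOMPOSITION OF STRUCTURED LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear programs with $k$ diagonal blocks, $m_0$ coupling constraints and $n_0$ coupling variables are considered. The diagonal blocks have bounded size and bounded integer entries. The remaining data are integers which, like some optimal primal-dual pair, are bounded by $2^L$. A decomposition method is taken to be any randomized procedure which visits the blocks cyclically in a fixed order and carries at most $S$ bits from one to the next.

Let $d=\max(m_0,n_0)$ be fixed, let $L$ exceed a suitable power of $\log k$, and let $S$ lie between a suitable power of $L$ and $k$. It is shown that $\Theta((\log k/\log S)^d)$ cycles are necessary and sufficient for computing the optimal value exactly. When $d$ grows, some problems with $2^{O(d^2)}$ blocks and $L=2^{O(d)}$ require $2^d$ cycles, even if $S$ is an arbitrary fixed power of $L$.

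## §1. Introduction

Many large linear programs fall apart into small independent problems once a few rows and columns are removed. The methods of Dantzig and Wolfe [10], Benders [4] and Rosen [18] exploit this by alternating between the blocks and a master problem. Grigoriadis and Ritter [11] treat coupling constraints and coupling variables together and prove termination after finitely many cycles. They note that such methods presuppose weak coupling, that this criterion is only qualitative, and that slow convergence had been reported when it fails.

If an approximate answer suffices, cutting planes can be applied in the space of the coupling variables and multipliers (see e.g. [8]). The number of cycles then grows with the number of digits required. Exact methods whose cycle count is independent of the data rest on the multidimensional search of Megiddo [14] (see [9, 17, 19]). Every additional coupling costs them another factor of $\log k$.

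There was reason to hope that this could be avoided. For an ordinary linear program with $d$ variables, $n$ rows and storage of about $n^{1/r}$, multidimensional search takes $O(r^{d-1})$ passes over the rows [5]. Clarkson's sampling method [7] reduces this to $O(dr)$ [2]. The published lower bounds known to us, for the median [12, 15] and for linear programs in the plane [2], are linear in $r$.

This paper shows that no such improvement exists for block diagonal programs. We admit every method which visits the blocks in a fixed order with a record of limited length. For fixed coupling, bounded blocks and the range of parameters given in section 2, we determine the number of cycles up to a constant factor. It is the $d$-th power of $\log k/\log S$, where $d=\max(m_0,n_0)$.

Thus the exponential dependence on the coupling belongs to the problem itself. On the other hand, the two kinds of coupling do not compound. Nested search would give the exponent $m_0+n_0$, whereas the correct exponent is the larger of the two.

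The algorithm combines Megiddo's search with random subdivisions [6] and with restricted matrix games like those of [13]. The lower bound draws on pointer chasing [16] and on the difficulty of finding an element common to many lists [1, 3]. Its new ingredient is a configuration which uses the same $d$ coordinates for exponentially many successive steps.

Section 2 defines the problem and summarizes the results. Section 3 gives the algorithm and section 4 constructs the difficult problems. They are verified in sections 5 and 6. The last section discusses the scope of the results.

## §2. The Problem

We consider the problem $P$:

Maximize

$$c_0'y+\sum_{j=1}^k c_j'x_j \tag{2.1}$$

subject to

$$\sum_{j=1}^k A_jx_j+D_0y=b_0, \tag{2.2}$$

$$B_jx_j+D_jy=b_j,\qquad x_j\ge0\quad(j=1,\dots,k),\qquad y\ge 0. \tag{2.3}$$

Here (2.2) has $m_0$ rows and $y$ has $n_0$ components. We put $d=\max(m_0,n_0)\ge1$ and denote the optimal value by $v^*$. Logarithms written $\log$ are to base 2.

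The problem belongs to the class $\mathcal P(k,L,s)$ if the following conditions hold.

1. Each $B_j$ has at most $s$ rows and $s$ columns, and integer entries of absolute value at most $s$.
2. The other data are integers of absolute value at most $2^L$.
3. $P$ and its dual have optimal solutions whose components are at most $2^L$ in absolute value.

A *method with records of $S$ bits* knows the parameters and the data $D_0,b_0,c_0$. In one *cycle* the blocks are visited in the order $1,\dots,k$. Each receives a record of at most $S$ bits, performs any computation on it and on its own data, and hands on a new record. Between cycles a master may transform the record arbitrarily. The answer is computed from the last record.

Random choices are allowed, and the answer must equal $v^*$ with probability at least $2/3$. Cycles are counted in the worst case. Announcing prices, summing proposals or cuts, selecting violated constraints and sampling blocks are all operations of this kind.

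Fix $m_0,n_0$ and $s\ge2$. There is a constant $C$ such that, for large $k$ and for $L\ge(\log k)^C$ and $L^C\le S\le k$, the least number of cycles sufficient for $\mathcal P(k,L,s)$ is

$$\Theta\!\left(\left(\frac{\log k}{\log S}\right)^{d}\right) \tag{2.4}$$

(Corollary 1). Behind the lower estimate is an explicit one, valid for all $d$ and $r$. With $T=\binom{r+d}{d}-1$, a family of problems with $(2TS)^{O(r)}$ blocks and $L=O(T^3\log(2TS))$ requires $T$ cycles (Theorem 2).

The algorithm is based on the following observation. Let one search look for $y$ and another for the multipliers $u$ of (2.2). Their trial points define a matrix game. If its value is below $v^*$, all trial values of $y$ can be excluded. If it is above $v^*$, all trial values of $u$ can be excluded. One search therefore advances in every cycle. We do not know which, but only a short list of alternatives has to be kept.

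For the lower bound the blocks are grouped into $T$ divisions, each of which defines a convex piecewise linear function. The pieces active at the optimum add up to a known affine function. Random low-order terms force these pieces to be subtracted from it one division at a time. The difficulty is that every division must have breakpoints very near the optimum without knowing where it is. Decoys for each digit of the optimum would multiply the size of a division $T$ times over. We arrange that each division needs decoys for only $r$ digits.

## §3. The Algorithm

In this section and in section 5, constants may depend on $m_0,n_0,s$. Put $\Omega=2^L$, $Y=[0,\Omega]^{n_0}$ and $U=[-\Omega,\Omega]^{m_0}$. Define

$$g_j(y,u)=\max_{0\le x\le\Omega}\left\{(c_j-A_j'u)'x-\Omega\|B_jx+D_jy-b_j\|_1\right\}, \tag{3.1}$$

$$g(y,u)=c_0'y+u'(b_0-D_0y)+\sum_{j=1}^k g_j(y,u). \tag{3.2}$$

With slack and artificial variables, (3.1) is a linear program in standard form. It has full row rank and a finite optimum for all $y,u$. For each of its bases, the basic variables are affine in $y$ and the reduced costs are affine in $u$. The zero sets of the non-constant ones among these functions will be called *$y$-hyperplanes* and *$u$-hyperplanes*. Counted with repetitions, there are $O(k)$ of each.

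A *piece* is the relative interior of a non-empty polytope, and its vertices are those of the polytope. A hyperplane *crosses* a piece if it meets the piece without containing it.

Let $Q\subset Y$ and $Q'\subset U$ be pieces crossed by no $y$-hyperplane and no $u$-hyperplane respectively. Let each block choose a basis which is primal and dual feasible at some point of $Q\times Q'$. Replacing each $g_j$ in (3.2) by the objective value of that basis gives a function

$$G_{QQ'}(y,u), \tag{3.3}$$

which is affine in each argument. Its coefficients are sums over the blocks, of the type formed in (3.4), (4.12) and (4.13) of [11]. They are accumulated in one cycle.

**A) The search.** We describe the search in $Y$. The search in $U$ is the same. Let $K\ge\max(2,\log k)$ be an integer. Let $r$ be the least positive integer such that there are fewer than $K^r$ hyperplanes of each kind.

The search keeps a convex set $Z$, initially $Y$. It uses a procedure CLEAR$(Q,i)$, intended for pieces crossed by fewer than $K^i$ hyperplanes.

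*Case 1)* $i=0$, or $Q$ is a point. One step is spent on *proposing* $Q$. The answer is a strict linear inequality which fails throughout $Q$. It is appended to the description of $Z$.

*Case 2)* Otherwise, one step is spent on drawing $C_1K^2$ independent uniform samples from the hyperplanes which cross $Q$, if there are any. Here $C_1$ is a large constant. The subdivision of $Y$ by the sample is triangulated without new vertices. The non-empty intersections of $Q$ with the relatively open simplices are the *subpieces* of $Q$.

CLEAR$(\cdot,i-1)$ is then run simultaneously on all subpieces of lower dimension than $Q$. If $Z$ still meets $Q$ afterwards, CLEAR$(\cdot,i-1)$ is run on a subpiece which $Z$ meets.

The search consists of running CLEAR$(\cdot,r)$ simultaneously on all relatively open faces of $Y$. A fixed corner of $Y$ is also proposed at every step, so that the list of proposals is never empty.

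Put $R=2(r+1)^d$. The *age* of a state of the search is the number of steps completed. A finished search is assigned age $R$.

**B) The game.** Take an unfinished $y$-state and an unfinished $u$-state. Let $y_i$ and $u_l$ be the vertices of the pieces they propose. Choose proposed pieces $Q_i$ and $Q'_l$ having these vertices.

Solve the matrix game with entries $g(y_i,u_l)$, the row player maximizing. The entries are supplied by (3.3) (Lemma 1). Let $v$ be the value, and let $\mu,\nu$ be optimal strategies of the row and column players. Proposals $Q$ and $Q'$ are answered by

$$\sum_l\nu_l\,G_{QQ'_l}(y,u_l)>v\qquad\text{and}\qquad\sum_i\mu_i\,G_{Q_iQ'}(y_i,u)<v \tag{3.4}$$

respectively. Together with the requested samples, this gives a successor of each state.

The *level* of a $y$-state is the largest $v$ used in its answers, initially $-\infty$. The level of a $u$-state is the smallest such $v$, initially $+\infty$.

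**C) The cycle.** For each age, the master keeps one $y$-state of least level and one $u$-state of greatest level among those generated so far. In one cycle it collects the samples for all these states and the functions (3.3) for all pairs of their proposals. It then carries out B) for every pair of unfinished states.

After $2R$ cycles it returns the level of the $y$-state of age $R$. This is $v^*$ unless a sample was unrepresentative (Theorem 1).

## §4. The Difficult Problems

Fix positive integers $d,r,S$ and put

$$T=\binom{r+d}{d}-1,\qquad N=(10T)^{10}S,\qquad \alpha=(r+d)^d,\qquad\beta=\alpha N^3, \tag{4.1}$$

$$H=\beta^T,\qquad \Gamma=\beta^{5T},\qquad V_j=\Gamma^{2(T-j)+1}\quad(j=1,\dots,T).$$

Here and in section 6 the index $j$ refers to a division.

**A) The directions.** A *node* is a set of $l$ positive integers, $1\le l\le d$, whose largest element is at most $r+l-1$. There are $\sum_{l=1}^d\binom{r+l-1}{l}=T$ nodes. Denote the largest element of a node $t$ by $m(t)$.

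The parent of a node is obtained by deleting its largest element. This defines a forest whose roots are the singletons. Siblings, including the roots, are ordered from left to right by their largest elements.

We identify the nodes with $1,\dots,T$ in *postorder*, so that each follows its descendants. Let $\omega(t)$ be the position of $t$ in *preorder*, in which each precedes its descendants. Define

$$a_j(X)=\prod_{x\in j,\ x\ne m(j)}(X-x),\qquad e_{jt}=\beta^{T-\omega(t)}a_j(m(t)). \tag{4.2}$$

The polynomial $a_j$ has degree less than $d$, and we also write $a_j$ for its vector of $d$ coefficients. These coefficients and the integers $a_j(m(t))$ are at most $\alpha$ in absolute value.

Let $M(j)$ consist of $j$, its left siblings, and the left siblings of its ancestors. We shall use three properties.

(I) The nodes $1,\dots,j$ form the disjoint union of the subtrees rooted at the members of $M(j)$. Each $t\in M(j)$ satisfies $\omega(t)\le\omega(j)$.

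(II) $|M(j)|\le r$, and $a_j(m(t))\ne0$ for $t\in M(j)$.

(III) If $t>j$, then $e_{jt}=0$ or $\omega(t)>\omega(j)$.

Property (I) holds in every ordered forest. For (II), the numbers $m(t)$ with $t\in M(j)\setminus\{j\}$ are exactly the positive integers below $m(j)$ which do not belong to $j$, each occurring once. There are at most $r-1$ of them. For (III), a node which follows $j$ in postorder and precedes it in preorder is an ancestor of $j$. Its largest element is then a root of $a_j$.

**B) The hidden solution.** Let $\mathcal W_j$ be the set of affine functions on $\mathbb R^d$ whose $d+1$ coefficients lie in $\{0,\dots,V_j-1\}$. Choose independently and uniformly

$$\xi_t\in\{0,\dots,H-1\},\qquad W_t\in\mathcal W_t\qquad(t=1,\dots,T),\qquad \chi\in\{0,1\}.$$

The optimum will be attained at

$$y^*=\sum_t\xi_t\,\beta^{T-\omega(t)}\,(1,m(t),\dots,m(t)^{d-1}),\qquad\text{so that}\qquad a_j'y^*=\sum_te_{jt}\xi_t. \tag{4.3}$$

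For $t\in M(j)$, with $t'$ running over the proper descendants of $t$, put

$$\delta_{jt}=\Big\lfloor\frac1{e_{jt}}\sum_{t'}e_{jt'}\xi_{t'}\Big\rfloor,\qquad \kappa^*_{jt}=(\xi_t+\delta_{jt})\bmod H,\qquad\theta_j^*=\sum_{t\in M(j)}e_{jt}\kappa^*_{jt}. \tag{4.4}$$

Thus the digits of an entire subtree are absorbed into one uniformly distributed *key* $\kappa^*_{jt}$.

For an integer $\theta$, let $\tau_j[\theta]$ be the affine function $y\mapsto\Gamma V_j(2\theta\,a_j'y-\theta^2)$. Define the affine functions

$$\psi_j=\tau_j[\theta_j^*]+W_j,\qquad\psi_{T+1}=-\chi,\qquad w_j^*=(W_j-\psi_{j+1})\bmod V_j, \tag{4.5}$$

where the reduction is applied to each coefficient.

**C) The data of a division.** Division $j$ receives one list of $N$ entries for each $t\in M(j)$.

For $t\ne j$, an entry is a key in $\{0,\dots,H-1\}$, and the *planted* entry is $\kappa^*_{jt}$. For $t=j$, an entry is a key together with a member of $\mathcal W_j$, and the planted entry is $(\kappa^*_{jj},w_j^*)$. The planted entry is put in a uniformly random position, and the other entries are uniformly random. All these choices are independent.

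A *selection* takes one entry from each list of the division. If it consists of keys $\kappa_t$ and the function $w$, we associate with it

$$\theta=\sum_{t\in M(j)}e_{jt}\kappa_t,\qquad \ell=\tau_j[\theta]+w .$$

Let $\ell_1,\dots,\ell_n$, with $n\le N^r$, be these functions in order of increasing $\theta$. Put

$$f_j=\ell_1+\sum_{i=1}^{n-1}\max(0,\ \ell_{i+1}-\ell_i),\qquad F=\sum_{j=1}^Tf_j-\psi_1. \tag{4.6}$$

With probability at least $0.99$, the minimum of $F$ is $\chi$ (Lemma 3).

**D) The linear programs.** Each term of $f_j$ is either $\varphi_i$ or $\max(0,\varphi_i)$ for an affine function $\varphi_i$. It becomes one block.

In the *first form* there are $d$ coupling variables $y\ge0$, and the block is

$$x_i^+-x_i^--(\nabla\varphi_i)'y=\varphi_i(0).$$

Its contribution to the objective is $x_i^--x_i^+$ or $-x_i^+$ respectively, and $c_0=\nabla\psi_1$.

In the *second form* the block is $x_i=1$ or $x_i+\bar x_i=1$ respectively. We maximize $\sum_i\varphi_i(0)x_i$ subject to the $d$ coupling constraints

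$$\sum_ix_i\nabla\varphi_i=\nabla\psi_1.$$

In both forms the blocks of division $T$ come first, then those of division $T-1$, and so on.

## §5. Verification of the Algorithm

Put $h(y)=\min_{u\in U}g(y,u)$ and $\bar h(u)=\max_{y\in Y}g(y,u)$.

**Lemma 1**

(a) $\max_Y h=\min_U\bar h=v^*$.

(b) If $y$ is in the closure of $Q$, then $G_{QQ'}(y,\cdot)\le g(y,\cdot)$. If $u$ is in the closure of $Q'$, then $G_{QQ'}(\cdot,u)\ge g(\cdot,u)$.

(c) The first inequality in (3.4) fails throughout $Q$ and holds wherever $h(y)>v$. The second fails throughout $Q'$ and holds wherever $\bar h(u)<v$.

*Proof:* Let $(\hat y,\hat x_j)$ and $(\hat u,\hat u_j)$ be optimal solutions of $P$ and its dual, bounded by $\Omega$. Substituting $\hat x_j$ in (3.1) gives $g(\hat y,u)\ge v^*$ for all $u$. Dual feasibility and $\|\hat u_j\|_\infty\le\Omega$ give $g_j(y,\hat u)\le\hat u_j'(b_j-D_jy)$. Hence $g(y,\hat u)\le v^*$ for all $y\ge0$. This proves (a).

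Every basic variable has constant sign on $Q$, and every reduced cost has constant sign on $Q'$. The chosen bases are therefore primal feasible on the closure of $Q$ and dual feasible on the closure of $Q'$. This proves (b). In particular, $G_{QQ'}=g$ on the product of the closures.

By (b), the left side of the first inequality in (3.4) is at least $\sum_l\nu_lg(y,u_l)\ge h(y)$. At a vertex of $Q$ it equals this sum, which is at most $v$ by the choice of $\nu$. Being affine, it is at most $v$ throughout $Q$. The second inequality is treated in the same way. ∎

Consider a sample drawn from the hyperplanes crossing $Q$. Call it *good* if every relatively open simplex crossed by at least a fraction $1/K$ of those hyperplanes is crossed by a member of the sample. If no hyperplane crosses $Q$, the empty sample counts as good.

**Lemma 2**

If all samples are good, every proposed piece is uncrossed, and the search finishes in fewer than $R$ steps with $Z$ empty.

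*Proof:* A hyperplane which crosses a subpiece crosses both $Q$ and the corresponding simplex. No member of the sample crosses that simplex. Hence, if fewer than $K^i$ hyperplanes cross $Q$, fewer than $K^{i-1}$ cross each subpiece. Since a point is never crossed, the first assertion follows.

We show by induction on $i$ that $Z\cap Q$ is empty when CLEAR$(Q,i)$ returns. This is immediate in Case 1. In Case 2, after the simultaneous calls, $Z\cap Q$ is covered by the subpieces of the same dimension as $Q$. These are disjoint and open in $Q$. The convex set $Z\cap Q$ therefore lies in a single one, which the last call clears.

Let $R(q,i)$ be the largest number of steps of CLEAR$(\cdot,i)$ on pieces of dimension at most $q$. Then $R(0,i)=R(q,0)=1$ and

$$R(q,i)\le1+R(q-1,i-1)+R(q,i-1).$$

Induction gives $R(q,i)+1\le2(i+1)^q$. ∎

**Theorem 1**

Fix $m_0,n_0,s$. There is a constant $C$ with the following property. If $k\ge2$ and $S\ge(L+\log k)^C$, the algorithm with a suitable $K$ uses records of $S$ bits. It computes the optimal value of any problem in $\mathcal P(k,L,s)$, with probability at least $2/3$, in $O((1+\log k/\log S)^d)$ cycles.

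*Proof:* Suppose first that all samples are good. By Lemma 1(c), the set $Z$ of a $y$-state of level $a$ contains every $y\in Y$ with $h(y)>a$. By Lemmas 1(a) and 2, a finished $y$-state therefore has level at least $v^*$. Likewise, a finished $u$-state has level at most $v^*$.

Let $i$ be the greatest age of a kept $y$-state of level at most $v^*$. Let $l$ be the greatest age of a kept $u$-state of level greater than $v^*$. Neither number ever decreases, and $l<R$.

While $i<R$, these two states are paired in the next cycle. If their game has value at most $v^*$, then $i$ increases. Otherwise $l$ increases. Hence $i=R$ after at most $2R$ cycles, and the kept $y$-state of age $R$ has level exactly $v^*$.

The set of hyperplanes crossing a simplex is determined by the sign vectors of its at most $d+1$ vertices. There are thus $k^{O(1)}$ such sets, and a sample fails to be good with probability at most $k^{O(1)}e^{-C_1K}$.

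Each call has $(C_1K)^{O(1)}$ subpieces, and simultaneous calls are started only in lower dimension. Since $r=O(K)$, all states together contain $(C_1K)^{O(1)}$ calls and inequalities. For large $C_1$, all samples are therefore good with probability at least $2/3$.

It remains to bound the record. Every simplex is spanned by intersection points of original hyperplanes and facets of the box. A piece is thus described by $O(r)$ linear conditions with coefficients of $O(L)$ bits. It has $r^{O(1)}$ vertices of $O(L)$ bits each.

The basis inverses in (3.1) have a bounded common denominator, so the coefficients of (3.3) have $O(L+\log k)$ bits. Basic optimal strategies of the games have $(KL)^{O(1)}$ bits. The whole record therefore has at most $(KL)^{C_2}$ bits, for some constant $C_2$.

Take $K=\lfloor S^{1/(2C_2)}\rfloor$. For large $C$ this is at least $L+\log k$, so the record fits, and $r=O(1+\log k/\log S)$. ∎

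## §6. Verification of the Lower Bound

**Lemma 3**

With probability at least $0.99$, we have $F(y)\ge\chi$ for all $y\in\mathbb R^d$ and $F(y^*)=\chi$.

*Proof:* For every $j$ and every $i\ge0$, (4.2) gives

$$\sum_{\omega(t)>i}|e_{jt}|\le2\alpha\beta^{T-i-1}. \tag{6.1}$$

By (II), $|e_{jt}|\ge\beta^{T-\omega(t)}$ for $t\in M(j)$. Hence $|\delta_{jt}|\le3\alpha H/\beta$. Every $\theta$ and every component of $y^*$ is at most $\beta^{2T}$ in absolute value. The coefficients of $\psi_{j+1}$ are consequently at most $2V_j/\beta$ in absolute value.

We exclude three kinds of event.

1. The reduction in (4.4) changes its argument. For given $j,t$ this has probability at most $3\alpha/\beta$, since $\xi_t$ is independent of $\delta_{jt}$.
2. The reduction in (4.5) changes its argument. For given $j$ this has probability at most $2(d+1)/\beta\le2\alpha/\beta$, since $W_j$ is independent of $\psi_{j+1}$.
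3. Two keys in one list differ by at most $20\alpha H/\beta$. For a given pair this has probability at most $41\alpha/\beta$.

The total probability is at most $26T^2N^2\alpha/\beta=26T^2/N<0.01$. Assume that none of these events occurs.

Let $\ell_j^*$ be the function of the planted selection in division $j$. By (4.5), $\ell_j^*=\psi_j-\psi_{j+1}$, so

$$\sum_j\ell_j^*-\psi_1=\chi. \tag{6.2}$$

Telescoping in (4.6) shows that $f_j\ge\ell_i$ for every $i$. Thus $F\ge\chi$. It remains to prove that $f_j(y^*)=\ell_j^*(y^*)$.

Put $z=a_j'y^*$ and $\gamma_t=\alpha H\beta^{T-\omega(t)-1}$. By (I), the terms of (4.3) with $t\le j$ sum to $\theta_j^*$, apart from the rounding in (4.4). That rounding contributes at most $2\alpha\beta^{T-1}\le2\gamma_j$. By (III) and (6.1), the terms with $t>j$ contribute at most $2\gamma_j$. Hence

$$|z-\theta_j^*|\le4\gamma_j. \tag{6.3}$$

Take two different selections. Let $t$ be the first member of $M(j)$, in preorder, at which they differ. By the exclusion of event 3 and by (6.1),

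$$|\theta-\theta'|\ge20\gamma_t-2\gamma_t\ge18\gamma_j. \tag{6.4}$$

By (6.3) and (6.4), the integer $(\theta-z)^2$ increases strictly as we move away from the planted selection in either direction of the sorted list. On the other hand,

$$\ell(y^*)=\Gamma V_j\left(z^2-(\theta-z)^2\right)+w(y^*),\qquad 0\le w(y^*)\le(d+1)V_j\beta^{2T}<\Gamma V_j.$$

The sequence $\ell_i(y^*)$ therefore increases up to the planted selection and decreases afterwards. The sum in (4.6) telescopes to $\ell_j^*(y^*)$. ∎

To show that $\chi$ cannot be found in fewer than $T$ cycles, we need two further statements. The first is a standard consequence of Pinsker's inequality.

**Lemma 4**

Let $X$ be a list of $N$ independent uniform elements of a finite set $E$. Let $\mathcal E$ be an event of probability $p>0$, which may also depend on variables independent of $X$. Let $p(z)$ be its probability when $z$ is planted in a uniformly random position of $X$. Then, for uniform $z\in E$,

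$$\mathbb E\,\left|p(z)/p-1\right|\le\sqrt{2\ln(1/p)/N}.$$

*Proof:* By Bayes' rule,

$$\frac{p(z)}p=\frac{|E|}N\sum_{i=1}^N\Pr[X_i=z\mid\mathcal E].$$

Let $\Delta_i$ be the relative entropy of $X_i$, conditioned on $\mathcal E$, with respect to the uniform distribution. Subadditivity of entropy gives $\sum_i\Delta_i\le\ln(1/p)$. By Pinsker's inequality, the expectation in question is at most $N^{-1}\sum_i\sqrt{2\Delta_i}$. Concavity of the square root completes the proof. ∎

**Lemma 5**

Let all divisions know $\xi_1$ and $W_1$. Suppose that in each of $T-1$ cycles they speak in the order $T,T-1,\dots,1$. Each publishes $S$ bits, which may depend on its lists and on everything published before. Then any guess of $\chi$ based on $\xi_1$, $W_1$ and the published bits is correct with probability at most $0.54$.

*Proof:* By averaging, we may assume that the rules are deterministic. Put $\sigma_t=(\xi_t,W_t)$ and $\sigma_{T+1}=\chi$. Let $z_{jt}$ be the planted entry of list $t$ of division $j$. From (4.4) and (4.5) we have:

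(i) $z_{jt}$ is a function of $\sigma_1,\dots,\sigma_t$ if $t<j$, and of $\sigma_1,\dots,\sigma_{t+1}$ if $t=j$.

(ii) Given $\sigma_1,\dots,\sigma_{t-1}$, the entry $z_{jt}$ is uniformly distributed.

In (ii), the key is uniform because $\xi_t$ is. The function $w_j^*$ is uniform, even given all the $\xi$'s, $W_{j+1}$ and $\chi$, because $W_j$ is.

Divide the messages into $T$ consecutive *intervals*. Interval $t$ contains the messages of divisions $t-1,\dots,1$ in cycle $t-1$ and those of divisions $T,\dots,t+1$ in cycle $t$. Division $t$ is silent in interval $t$. Let $\pi_t$ be the transcript before interval $t$, so that $\pi_1$ is empty and $\pi_{T+1}$ is the whole transcript.

Fix $\sigma=(\sigma_1,\dots,\sigma_{T+1})$. Let $\mathcal D_{jt}$ be the distribution of the lists of division $j$ when only those of index at most $t$ receive their planted entries, the others being entirely uniform. Let $p_{jt}(\pi)$ be the probability under $\mathcal D_{jt}$ that the lists are consistent with the messages of division $j$ in $\pi$. Given $\sigma$ the divisions are independent, so

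$$\Pr[\pi_{T+1}\mid\sigma]=\prod_jp_{jT}(\pi_{T+1}). \tag{6.5}$$

We compare this with a second distribution $\Pr^*$, under which $\sigma$ has the same law. In interval $t$, each speaker $j$ now draws fresh lists from $\mathcal D_{jt}$, conditioned on consistency with its earlier messages, and speaks accordingly. If the condition has probability zero, it publishes zeros.

By (i) and the silence of division $t$, interval $t$ uses only $\sigma_1,\dots,\sigma_t$. Hence:

(iii) Under $\Pr^*$, for $t\ge2$, the variables $\sigma_t,\dots,\sigma_{T+1}$ are independent of $(\sigma_1,\dots,\sigma_{t-1},\pi_t)$.

In particular, under $\Pr^*$ every guess is wrong with probability $1/2$.

Put $\eta=1/(100T^2)$ and

$$\rho_{jt}=p_{jt}(\pi_t)/p_{j,t-1}(\pi_t),$$

with the value $0$ if the denominator vanishes. Let $\mathcal A_t$ be the event that $\rho_{jt'}\ge1-\eta$ for all $j$ and all $t'<t$. On $\mathcal A_t$, interval $t'<t$ has conditional probability $\prod_jp_{jt'}(\pi_{t'+1})/p_{jt'}(\pi_{t'})$ under $\Pr^*$. Multiplying these probabilities, we obtain

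$$\prod_jp_{j,t-1}(\pi_t)=\Pr\nolimits^*[\pi_t\mid\sigma]\prod_j\prod_{t'<t}\rho_{jt'}\ \ge\ 0.99\,\Pr\nolimits^*[\pi_t\mid\sigma]\qquad\text{on }\mathcal A_t. \tag{6.6}$$

We claim that, for all $j$ and $t$,

$$\Pr\nolimits^*[\mathcal A_t\text{ and }\rho_{jt}<1-\eta]\le3\eta. \tag{6.7}$$

By (6.6), the denominator of $\rho_{jt}$ is almost surely positive on $\mathcal A_t$. The ratio is then $1$ unless $t\ge2$ and $t\in M(j)$. Assume the latter, so that $j\ge t$, and put $p=p_{j,t-1}(\pi_t)$.

There are at most $2^{T^2S}$ transcripts. By (6.6), each transcript in $\mathcal A_t$ has conditional probability at most $2p$. The event that $\mathcal A_t$ holds and $p<\eta2^{-T^2S}$ therefore has probability at most $2\eta$.

Now condition on values of $\sigma_1,\dots,\sigma_{t-1},\pi_t$ for which $p\ge\eta2^{-T^2S}$. By (i), these values determine $p$. By (ii) and (iii), $z_{jt}$ is still uniform. Since $\ln(1/p)\le6T^2S$, Lemma 4 gives

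$$\mathbb E^*|\rho_{jt}-1|\le\sqrt{12T^2S/N}\le\eta^2.$$

By Markov's inequality, $\rho_{jt}<1-\eta$ has conditional probability at most $\eta$. This proves (6.7).

Summing (6.7) over $j$ and $t$ gives $\Pr^*[\mathcal A_{T+1}]\ge0.97$. On $\mathcal A_{T+1}$, (6.5) and (6.6) give $\Pr\ge0.99\Pr^*$ pointwise. The true probability of a wrong guess is thus at least $0.99\,(0.5-0.03)>0.46$. ∎

**Theorem 2**

Let $d,r,S$ be positive integers, and let $T$ and $N$ be given by (4.1). Let

$$k\ge TN^r,\qquad L\ge C_0T^3\log(2TS),$$

where $C_0$ is an absolute constant. If $\max(m_0,n_0)=d$, then every method with records of $S$ bits needs at least $T=\binom{r+d}d-1$ cycles on $\mathcal P(k,L,2)$.

*Proof:* Use the first form of section 4 if $n_0=d$, and the second otherwise. Add trivial blocks, rows and columns as required.

Suppose that the conclusion of Lemma 3 holds. The first form has optimal value $-\chi-\psi_1(0)$, since $y^*\ge0$. By linear programming duality, the second has optimal value $\chi+\psi_1(0)$. Optimal primal and dual solutions of both forms are composed, up to sign, of components of $y^*$, values $\varphi_i(y^*)$ and numbers in $[0,1]$.

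These numbers and the data are at most $\Gamma^{2T+2}$ in absolute value. Since $r+d\le T+1$, the logarithm of this bound is $O(T^3\log(2TS))$. The problem therefore belongs to $\mathcal P(k,L,2)$.

A method using at most $T-1$ cycles can be carried out under the rules of Lemma 5. The function $\psi_1$ is determined by $\xi_1$ and $W_1$. Each division constructs its own blocks and publishes the record as it leaves the last of them. The optimal value reveals $\chi$, which would thus be guessed with probability at least $0.99\cdot\frac23>0.54$. This contradicts Lemma 5. ∎

**Corollary 1.** Fix $m_0,n_0$ and $s\ge2$. There is a constant $C$ such that, for large $k$ and for $L\ge(\log k)^C$ and $L^C\le S\le k$, the least number of cycles sufficient for $\mathcal P(k,L,s)$ is given by (2.4).

*Proof:* The upper bound is Theorem 1. For the lower bound, take $r=\lfloor\log k/(22\log S)\rfloor$. If $r=0$, it is enough to note that one cycle is necessary.

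Otherwise $r^d/d!\le T\le(r+1)^d\le S$. Hence $N\le S^{21}$ and $TN^r\le S^{22r}\le k$. The length required in Theorem 2 is $O((\log k)^{3d+1})$, which is at most $L$. ∎

**Corollary 2.** For every fixed positive integer $a$ and all large $d$, there are $k=2^{O(d^2)}$ and $L=2^{O(d)}$ such that every method with records of $L^a$ bits needs at least $2^d$ cycles on $\mathcal P(k,L,2)$. Hence no method whose records have length polynomial in $d$, $L$ and $\log k$ has a number of cycles polynomial in $d$ and $\log k$.

*Proof:* Take $r=d$, so that $2^d\le T<4^d$. Apply Theorem 2 with $L=2^{7d}$, $S=L^a$ and $k=TN^d$. ∎

## §7. Computational Aspects

Lemma 5 permits more than the methods of section 2. It allows each division to send its own message and the master to retain all of them.

Replace $f_j$ by $\max_i\ell_i$, which lies between $\ell_j^*$ and $f_j$. Lemma 3 remains true, and each division becomes one large block with a single private variable and at most $N^r$ inequalities. This problem has $T$ blocks and $d$ coupling variables. It requires $T$ cycles when all blocks report simultaneously, with $S$ bits each, to a master of unlimited size. Coordination may therefore take one cycle per block, although for $r=d$ the number of coupling variables is only logarithmic in the number of blocks. This covers methods which append one constraint per block in each cycle, such as that of [11].

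The lower bound also applies to exact least absolute deviations regression with $d$ parameters. Indeed,

$$2f_j=\ell_1+\ell_n+\sum_i|\ell_{i+1}-\ell_i|.$$

Each affine term $\varphi$ remaining in $2F$ can be replaced by $|\varphi+M|-M$, with a constant $M$ of $O(L)$ bits. This does not decrease the function anywhere and leaves it unchanged at $y^*$. For fixed $d$ and the parameters of Corollary 1, minimizing the sum of $k$ absolute residuals thus requires $\Omega((\log k/\log S)^d)$ passes. Minimizing the largest residual is an ordinary linear program in $d+1$ variables, for which $O(\log k/\log S)$ passes suffice [2].

Several restrictions should be kept in mind. The difficult problems have data longer than the number of cycles they force, so the results do not conflict with cycle bounds polynomial in $L$. The order of the blocks may not be adapted to the data. The constants in Theorem 1 depend on $m_0,n_0,s$, and the two bounds are claimed to agree only when these are fixed. Non-linear objectives are not covered by Theorem 1, and no computational tests have been made.
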